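\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\range}{range}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}}

\title{A Least-Squares Proof of the Completely Positive Formulation\\
for Training Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a two-layer ReLU network is a non-convex problem. Nevertheless, Prakhya, Birdal and Yurtsever showed that it has the same optimal value as a completely positive program once the width reaches $\max\{c+d+2n,\,2n^2+n-1\}$, for $n$ data points, $d$ inputs and $c$ outputs. Their proof decomposes the lifted matrix into neurons. We give a short proof that needs no such decomposition: solve one linear system for the first layer, delete redundant neurons, and solve one linear system for the second layer. The proof uses only elementary linear algebra and applies to every loss function. It also lowers the required width to $n(n+1)/2$, which we show is the exact worst-case value when $c,d\ge n$.
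\end{abstract}

\section{Introduction}

Exact convex reformulations make the global optimum of a neural network accessible to convex analysis. For two-layer ReLU networks, such reformulations have been obtained by optimizing over measures \citep{bach2017} and by enumerating activation patterns \citep{pilanci2020,sahiner2021}. \citet{prakhya2025} found one with a single matrix variable whose order is linear in the dimensions of the data. Their main theorem states that this completely positive program is exact for all sufficiently wide networks.

In this paper, we give a simpler proof of that theorem. The original argument shows that every feasible matrix is the sum of the lifts of boundedly many neurons. For this it develops a factorization lemma for matrices with a completely positive block, and it invokes the bound of \citet{barioli2003} on the CP-rank. Equality of optimal values asks for less: a network with the same predictions and no larger weights. We obtain this network from a textbook property of least squares, which \citet{jacot2022} used earlier to study weight decay: the least norm of a solution to a linear system depends only on the Gram matrices of its coefficient matrix and its right-hand side.

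Our contributions are as follows:
\begin{itemize}
\item We give a self-contained proof of the equivalence in three short steps (Theorem~\ref{thm:main}). It covers every loss and every regularization parameter $\gamma\ge0$, and it needs only $n(n+1)/2$ neurons. The infinite-width equivalence follows from it (Theorem~\ref{thm:infinite}).
\item We show that the argument loses nothing in the worst case: some datasets require exactly $n(n+1)/2$ neurons (Proposition~\ref{prop:sharp}). This example plays no role in the proof of the equivalence.
\end{itemize}

\section{Background}

We write $\ip{A}{B}=\trace(AB^\top)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $C^\dagger$ for the pseudoinverse. The inequality $A\ge0$ and the ReLU $(A)_+=\max(A,0)$ are entrywise.

\begin{definition}[Gram matrix]
The Gram matrix of $C$ is $CC^\top$. We write $C\sim C_0$ if $CC^\top=C_0C_0^\top$. The matrices $C$ and $C_0$ may have different numbers of columns.
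\end{definition}

\begin{definition}[Positive semidefinite and completely positive cones]
The cone $\mathcal{PSD}$ consists of the Gram matrices of real matrices. The cone $\mathcal{CP}$ consists of the Gram matrices of non-negative matrices. Equivalently, they are the convex hulls of the matrices $ww^\top$ with $w$ arbitrary and with $w\ge0$, respectively.
\end{definition}

The following standard observation is the only lemma we need.

\begin{lemma}[Least squares]\label{lem:ls}
Suppose that $C\sim C_0$, $D\sim D_0$ and $C_0W_0=D_0$. Then $CW=D$ has a solution with $\|W\|\le\|W_0\|$.
\end{lemma}

\begin{proof}
A matrix has the same range as its Gram matrix, so $CW=D$ is solvable if and only if $\range(DD^\top)\subseteq\range(CC^\top)$. The solution of least norm is then $C^\dagger D$, and $\|C^\dagger D\|^2=\trace\big((CC^\top)^\dagger DD^\top\big)$. Thus solvability and the least norm both depend only on $CC^\top$ and $DD^\top$.
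\end{proof}

\section{Exactness of the CP Formulation}

We treat networks of finite width first and then deduce the infinite-width case.

\begin{definition}[Two-layer ReLU network]
A network of width $m$ is a pair $U=[u_1\cdots u_m]\in\R^{d\times m}$, $V=[v_1\cdots v_m]\in\R^{c\times m}$. Its predictions on the data matrix $X\in\R^{n\times d}$ are $(XU)_+V^\top=\sum_{j=1}^m(Xu_j)_+v_j^\top$.
\end{definition}

Fix $X$, a parameter $\gamma\ge0$, and any loss function $\ell:\R^{n\times c}\to\R$. The training problem is
\begin{equation}\label{eq:train}\tag{\textsc{Nn}-Train}
\inf_{U\in\R^{d\times m},\,V\in\R^{c\times m}}\ \ell\big((XU)_+V^\top\big)+\frac\gamma2\big(\|U\|^2+\|V\|^2\big).
\end{equation}
Let $p=2n+d+c$, and let $P_\alpha,P_\beta,P_u,P_v$ be the consecutive blocks of $n$, $n$, $d$ and $c$ rows of the identity matrix $I_p$. Let $P_{\alpha\beta}$ consist of its first $2n$ rows, and put $M=XP_u-P_\alpha+P_\beta$. The program of \citet{prakhya2025}, which is convex whenever $\ell$ is, reads
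\begin{equation}\label{eq:cp}\tag{\textsc{Cp}-\textsc{Nn}}
\begin{aligned}
\inf_{\Lambda\in\R^{p\times p}}\quad
&\ell\big(P_\alpha\Lambda P_v^\top\big)+\frac\gamma2\big(\trace(P_u\Lambda P_u^\top)+\trace(P_v\Lambda P_v^\top)\big)\\
\text{s.t.}\quad
&\trace(P_\alpha\Lambda P_\beta^\top)+\trace(M\Lambda M^\top)=0,\\
&\Lambda\in\mathcal{PSD},\qquad P_{\alpha\beta}\Lambda P_{\alpha\beta}^\top\in\mathcal{CP}.
\end{aligned}
\end{equation}

\begin{theorem}[CP formulation]\label{thm:main}
For all $n,d,c\ge1$ and every width $m\ge n(n+1)/2$, the problems \eqref{eq:train} and \eqref{eq:cp} have the same optimal value.
\end{theorem}

Since $n(n+1)/2<(n+1)(2n-1)=2n^2+n-1$, taking $\ell(Z)=\|Z-Y\|^2$ for labels $Y\in\R^{n\times c}$ gives Theorem~1 of \citet{prakhya2025}. Their extension to convex losses is included as well.

\begin{proof}
If $\Lambda$ is the Gram matrix of a matrix with row blocks $A,B,U,V$ of heights $n,n,d,c$, then the objective and the equality constraint of \eqref{eq:cp} are
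\begin{equation}\label{eq:factored}
\ell(AV^\top)+\frac\gamma2\big(\|U\|^2+\|V\|^2\big)
\qquad\text{and}\qquad
\ip{A}{B}+\|XU-A+B\|^2=0 .
\end{equation}
Hence every network $(U,V)$ gives a feasible $\Lambda$ with the same objective value: take $A=(XU)_+$ and $B=(-XU)_+$.

Conversely, let $\Lambda$ be feasible. It is the Gram matrix of some real matrix with row blocks $A_0,B_0,U_0,V_0$, and the $\mathcal{CP}$ constraint says that
\[
\begin{bmatrix}A\\B\end{bmatrix}\sim\begin{bmatrix}A_0\\B_0\end{bmatrix}
\qquad\text{for some }A,B\ge0 .
\]
Comparing blocks gives $A\sim A_0$, $A-B\sim A_0-B_0$, and $\ip{A_0}{B_0}=\ip{A}{B}\ge0$. By \eqref{eq:factored}, the equality constraint therefore forces $XU_0=A_0-B_0$ and $\ip{A}{B}=0$. The latter means that $A$ and $B$ have disjoint supports, so $(A-B)_+=A$.

\smallskip\noindent\emph{Step 1: solve for the first layer.}
By Lemma~\ref{lem:ls}, the system $XU=A-B$ has a solution with $\|U\|\le\|U_0\|$. Since $(XU)_+=A$, this solution satisfies
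\begin{equation}\label{eq:invariant}
(XU)_+\sim A_0\qquad\text{and}\qquad\|U\|\le\|U_0\| .
\end{equation}

\smallskip\noindent\emph{Step 2: delete redundant neurons.}
Adding or deleting zero columns preserves \eqref{eq:invariant}. Suppose that $U$ has more than $n(n+1)/2$ columns $u_j$, all nonzero, and let $a_j=(Xu_j)_+$. The symmetric $n\times n$ matrices $a_ja_j^\top$ are linearly dependent, so $\sum_jt_ja_ja_j^\top=0$ for some $t\ne0$. Choose the sign of $t$ so that $\sum_jt_j\|u_j\|^2\ge0$. Then some $t_j$ is positive, and we scale $t$ so that $\max_jt_j=1$. Now replace each $u_j$ by $\sqrt{1-t_j}\,u_j$. This leaves $\sum_ja_ja_j^\top$ unchanged, does not increase $\|U\|$, and creates a zero column. Repeating, and then padding with zero columns, we obtain $U\in\R^{d\times m}$ satisfying \eqref{eq:invariant}.

\smallskip\noindent\emph{Step 3: solve for the second layer.}
Since $(XU)_+\sim A_0$, Lemma~\ref{lem:ls} with $D=D_0=A_0V_0^\top$ gives $V\in\R^{c\times m}$ with
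\[
(XU)_+V^\top=A_0V_0^\top\qquad\text{and}\qquad\|V\|\le\|V_0\| .
\]
By \eqref{eq:factored}, the network $(U,V)$ has the same loss as $\Lambda$ and no larger penalty.
\end{proof}

\begin{remark}
Neither direction increases the objective, so a minimizer of either problem yields a minimizer of the other.
\end{remark}

\begin{remark}
Step~2 is the usual proof of Carath\'eodory's theorem for cones. Quoting that theorem for the pairs $(a_ja_j^\top,\|u_j\|^2)$ shortens the step to one sentence and gives width $n(n+1)/2+1$. This is still at most $2n^2+n-1$ for every $n\ge1$, so it suffices for the original statement.
\end{remark}

\subsection{The Infinite Width Regime}

\begin{definition}[Infinite-width network]
An infinite-width network is a Borel probability measure $\nu$ on pairs $(u,v)\in\R^d\times\R^c$ under which $(x^\top u)_+v$ is integrable for every $x\in\R^d$.
\end{definition}

The corresponding training problem is
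\begin{equation}\label{eq:int}\tag{\textsc{Nn}$\smallint$-Train}
\inf_\nu\ \ell\Big(\int(Xu)_+v^\top\,d\nu\Big)+\int\frac\gamma2\big(\|u\|^2+\|v\|^2\big)\,d\nu .
\end{equation}
For the squared loss, the next statement is Theorem~2 of \citet{prakhya2025}.

\begin{theorem}\label{thm:infinite}
The problems \eqref{eq:int} and \eqref{eq:cp} have the same optimal value.
\end{theorem}

The proof is in Appendix~\ref{app:infinite}. It needs no further lifting, because a mean in finite dimensions is always a finite average, and a finite average of neurons is a finite network.

\section{Tightness of the Critical Width}

The number $n(n+1)/2$ enters the proof as the dimension of the space of symmetric $n\times n$ matrices. It cannot be lowered, even for the squared loss.

\begin{proposition}[Lower bound]\label{prop:sharp}
Let $c,d\ge n$ and $\gamma>0$. There are $X\in\R^{n\times d}$ and $Y\in\R^{n\times c}$ such that, for $\ell(Z)=\|Z-Y\|^2$ and every $m<n(n+1)/2$, the optimal value of \eqref{eq:train} is strictly larger than that of \eqref{eq:cp}.
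\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The inputs are $n$ vectors of equal length at equal obtuse angles. The labels are chosen so that, for each set of one or two data points, an optimal network must contain a neuron that is active on exactly that set.

\section{Related Works}

We compare our argument with the original proof and then with earlier bounds on the width.

\paragraph{Completely positive formulations}
The program \eqref{eq:cp} and its exactness are due to \citet{prakhya2025}, and theirs is the only earlier proof that we know. It takes a real factor of $\Lambda$ and a non-negative factor of its leading $2n\times2n$ block, and aligns them using the orthogonal equivalence of Gram factors \citep{xu2004}. This produces a factor of all of $\Lambda$ whose columns are shown to be neurons. Their number is bounded through the rank of $\Lambda$ and the CP-rank theorem of \citet{barioli2003}. A related decomposition of matrices with a completely positive block appears in the work of \citet{natarajan2017} on moment bounds.

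We keep the opening observation of that proof, that the two non-negative terms of the equality constraint vanish separately. Reasoning of this kind goes back to \citet{burer2009}, and the splitting of a ReLU into complementary parts in this setting to \citet{brown2022}. We do not use the orthogonal alignment, the block factorization lemma, or the CP-rank theorem. In return we do not reproduce $\Lambda$ itself, which the theorem does not require. This is also why our width is independent of $c$ and $d$: the feasible matrix $P_v^\top P_v$ already has rank $c$, so reproducing it takes at least $c$ neurons.

\paragraph{Width bounds under weight decay}
The closest work in technique is that of \citet{jacot2022}. They eliminate the weights of a deep homogeneous network using the identity behind Lemma~\ref{lem:ls}. They then apply Carath\'eodory's theorem to the pair of Gram matrices before and after the activation, obtaining $n(n+1)$ neurons per layer, and they give an example that needs $n^2/4$. Their reformulation is over a cone defined through the activation function, and they do not consider \eqref{eq:cp}. Our proof adds two observations. First, the least-squares identity applies to an arbitrary signed factor of $\Lambda$, although that factor is not a network. Second, with one hidden layer, only the Gram matrix after the activation has to survive the deletion of neurons.

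By a representer theorem for vector-valued variation spaces, \citet{shenouda2024} obtain the width $\min\{n^2,nc\}$ for $\gamma>0$, together with the equality of the finite-width and infinite-width optima. To our knowledge, the bound $n(n+1)/2$ and the matching example are new.

\section{Conclusions and Future Directions}

The exactness of the completely positive formulation follows from two least-squares solves and one linear dependence. The same argument gives the exact worst-case critical width in terms of the number of data points.

\paragraph{Limitations}
The construction starts from a non-negative factor of the completely positive block. Such a factor exists by definition, but we provide no efficient way to find it or to solve \eqref{eq:cp}. When $c<(n+1)/2$, the known width $nc$ is smaller than ours.

\paragraph{Future work}
Proposition~\ref{prop:sharp} assumes $c,d\ge n$. It would be interesting to determine the worst-case critical width for every triple $(n,d,c)$.

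\appendix
\section*{Appendix}

The proof of Theorem~\ref{thm:main} in the main text is complete. Here we prove the two supplementary results.

\section{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

We use a classical fact \citep[see, e.g.,][]{bayer2006} and recall its usual proof.

\begin{fact}\label{fact:mean}
If $\Phi:\Omega\to\R^N$ is integrable under a probability measure $\nu$, then $\int\Phi\,d\nu$ is a finite convex combination of values of $\Phi$.
\end{fact}

\begin{proof}[Proof of Fact~\ref{fact:mean}]
Translate so that the mean is $0$, and induct on $N$. The case $N=0$ is trivial. If $0$ lies outside the convex hull of $\Phi(\Omega)$, separation gives $h\ne0$ with $h^\top\Phi\ge0$ everywhere. Since $h^\top\Phi$ has mean zero, $\Phi$ takes values in $h^\perp$ on a set of full measure. The induction hypothesis on that set puts $0$ in the convex hull, a contradiction.
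\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Define
\[
\Phi(u,v)=\Big((Xu)_+v^\top,\ \frac\gamma2\big(\|u\|^2+\|v\|^2\big)\Big),
\qquad\text{so that}\qquad
\Phi(\sqrt\theta\,u,\sqrt\theta\,v)=\theta\,\Phi(u,v)\quad(\theta\ge0).
\]
Both training objectives equal $\ell(Z)+r$, where $(Z,r)=\sum_j\Phi(u_j,v_j)$ for a finite network and $(Z,r)=\int\Phi\,d\nu$ for a measure. A network of width $m$ thus has the same objective value as the average of the point masses at $(\sqrt m\,u_j,\sqrt m\,v_j)$.

Conversely, if $\nu$ has a finite objective value, then $\Phi$ is integrable. Fact~\ref{fact:mean} gives finitely many $\theta_j\ge0$ and $(u_j,v_j)$ with
\[
\int\Phi\,d\nu=\sum_j\theta_j\Phi(u_j,v_j)=\sum_j\Phi\big(\sqrt{\theta_j}\,u_j,\sqrt{\theta_j}\,v_j\big),
\]
so a finite network has the same objective value as $\nu$. The optimal value of \eqref{eq:int} is therefore the infimum over $m$ of the optimal values of \eqref{eq:train}. These values are non-increasing in $m$, and by Theorem~\ref{thm:main} they eventually equal the optimal value of \eqref{eq:cp}.
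\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\one$ be the all-ones vector and $\kappa=(n+1)(n+2)$. Choose $X\in\R^{n\times d}$ and $G\in\R^{n\times c}$ with
\[
XX^\top=H:=(n+3)I-\one\one^\top
\qquad\text{and}\qquad
GG^\top=Q:=\frac{nI+\one\one^\top}{\kappa}.
\]
This is possible because $H$ and $Q$ are positive definite and $c,d\ge n$. Let $\mathcal S$ be the family of the $n(n+1)/2$ subsets of $\{1,\dots,n\}$ with one or two elements, and let $e_S\in\R^n$ be the indicator vector of $S$. We first identify the neurons that an optimal network will use.

\begin{lemma}\label{lem:neurons}
Every $u\in\R^d$ satisfies $\|G^\top(Xu)_+\|\le\|u\|$. If equality holds, then $(Xu)_+$ is a multiple of $e_S$ for some $S\in\mathcal S$. For each $S\in\mathcal S$, equality holds at some $u_S$ with $(Xu_S)_+=e_S$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:neurons}]
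The first two claims are clear if $a=(Xu)_+$ is zero. Otherwise let $S$ be the support of $a$ and $k=|S|$. Write $X_S$ and $a_S$ for the rows indexed by $S$, and $H_S$ and $Q_S$ for the principal submatrices. Since $X_Su=a_S$, the least-norm formula gives $\|u\|^2\ge a_S^\top H_S^{-1}a_S$. Hence
\[
\|u\|^2-\|G^\top a\|^2\ \ge\ a_S^\top\big(H_S^{-1}-Q_S\big)a_S .
\]
The eigenvalues of $H_S^{-1}-Q_S$ on the constant vectors and on their orthogonal complement are, respectively,
\[
\frac1{n+3-k}-\frac{n+k}\kappa=\frac{(k-1)(k-2)}{(n+3-k)\kappa}
\qquad\text{and}\qquad
\frac1{n+3}-\frac n\kappa=\frac2{(n+3)\kappa}.
\]
This proves the inequality, and shows that equality forces $a_S$ to be constant and $k\le2$.

For $S\in\mathcal S$ with $k=|S|$, take $u_S=X^\top e_S/(n+3-k)$. The entries of $Xu_S$ equal $1$ on $S$ and are negative elsewhere. Finally, since $k\in\{1,2\}$, we have $\|u_S\|^2=k/(n+3-k)=k(n+k)/\kappa=\|G^\top e_S\|^2$.
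\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\rho=\gamma/2$, $K=\sum_{S\in\mathcal S}e_Se_S^\top$ and $Y=(K+\rho I)G$. For a network $(U,V)$ of any width, with $A=(XU)_+$, expanding the squares gives
\begin{multline}\label{eq:squares}
\|AV^\top-Y\|^2+\rho\big(\|U\|^2+\|V\|^2\big)\\
=f_0+\|AV^\top-KG\|^2+\rho\|V-G^\top A\|^2+\rho\big(\|U\|^2-\|G^\top A\|^2\big),
\end{multline}
where $f_0=2\rho\ip{KG}{G}+\rho^2\|G\|^2$ is a constant. The last term is non-negative, column by column, by Lemma~\ref{lem:neurons}. All three terms after $f_0$ vanish for the network with neurons $(u_S,G^\top e_S)$, $S\in\mathcal S$. By Theorem~\ref{thm:main}, the optimal value of \eqref{eq:cp} is therefore $f_0$.

Now consider any network with objective value $f_0$. By \eqref{eq:squares}, $V=G^\top A$ and $AA^\top G=KG$. As $G$ has full row rank, $AA^\top=K$. By Lemma~\ref{lem:neurons}, each column of $A$ is a multiple of some $e_S$ with $S\in\mathcal S$. The matrices $e_Se_S^\top$, $S\in\mathcal S$, are linearly independent: the off-diagonal entries of a linear combination determine the coefficients of the pairs, and the diagonal then determines those of the singletons. So $AA^\top=K$ requires a nonzero multiple of every $e_S$ among the columns of $A$, and the width is at least $n(n+1)/2$.

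Since $\gamma>0$, the objective is continuous and coercive, and its infimum is attained at every width. For $m<n(n+1)/2$, this infimum is thus strictly larger than $f_0$.
\end{proof}

\end{document}
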